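# Higher-order interactions multiply the maximum number of channels that simplicial cascades can robustly follow

Claude

*Autonomous unpublished manuscript*

## Abstract

Kılıç and Taylor found that higher-order interactions guide threshold cascades along geometrical channels and make their patterns more diverse. We determine how far the two effects can be pushed together. Fix $K\ge2$. We count the closed $K$-dimensional channels of length $L$ that fit in one complex on $N$ vertices, requiring that a cascade seeded on any of them fills it, never leaves it, and starts no new cluster. For interactions of dimension at most $\kappa\le K$, there are $O((N/L)^KL^{\kappa-1})$ such channels, whatever the weights and thresholds. We construct clique complexes that attain this bound up to a factor $e^{O(\sqrt{\log N})}$, provided that $4K+1$ divides $L$ and $L\le Ne^{-c\sqrt{\log N}}$. In the same range and to the same precision, we solve the edge–triangle model with a common threshold for every triangle weight $\Delta$. Relative to edges alone, triangles alone gain a factor $L$. A fixed mixture $0<\Delta<1$ gains only $L^{1/3}$ if $K=2$, and $\max\{1,L/N^{2/3}\}$ if $K\ge3$.

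## I. Introduction

A network that carries many signals must reuse its vertices, and the connections serving one pathway are then noise for the others. For threshold cascades on graphs [1], such noise sets up a competition between wavefront propagation (WFP) and the appearance of new clusters (ANC) [2]. Kılıç and Taylor [3] studied this competition for their simplicial threshold model (STM). Their bifurcation theory describes the early stage of a cascade on one channel with random long-range edges. Their simulations on a *C. elegans* complex indicate that higher-order coupling also diversifies cascade patterns, which they connect to memory capacity. They give no bound on how many different channels one complex can support.

Capacity gains from higher-order coupling are familiar in Hopfield-type models that store random patterns or sequences [4–6]. Those models have signed couplings fitted to the patterns, and with designed patterns even pairwise Hopfield networks can have superpolynomial capacity [7]. The STM is more rigid. Activation is monotone, all simplices of one dimension share a weight, and in a clique complex the simplices contain no information beyond the graph.

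The closest earlier results are in extremal graph theory. Using Behrend's sets [8], Ruzsa and Szemerédi [9] packed $\Omega(N)$ induced matchings of size $Ne^{-O(\sqrt{\log N})}$ into one graph. Alon, Moitra and Sudakov [10] gave nearly complete geometric examples. Gowers and Janzer [11] constructed, for fixed $r<s$, graphs with $N^re^{-O(\sqrt{\log N})}$ cliques of size $s$ in which every $r$-clique lies in at most one of them. These packed objects are either disconnected or of bounded size, so they cannot carry a long wavefront. Long chains of cliques have been superimposed with Behrend-type sets in graph bootstrap percolation (see [12]), but there the states sit on edges and the chains need not be induced.

Here we prove upper bounds on the number of channels that STM cascades can robustly follow, and we match them up to subpolynomial factors for lengths up to $N^{1-o(1)}$. Our construction takes from [11] the idea that prescribed inner products can force a vector, and from [9, 10] the use of Euclidean geometry to exclude chords. Its new ingredient is a labeling that joins many short pieces into one induced ring while keeping every step of the wavefront forced.

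## II. Results

### A. Simplicial threshold model

Let $d_v^k$ be the number of $k$-simplices that contain a vertex $v$. For a vertex set $S$ not containing $v$, let $n_v^k(S)$ count those whose other $k$ vertices lie in $S$. A $\kappa$-dimensional STM cascade [3] has weights $\alpha_1,\dots,\alpha_\kappa\ge0$ that sum to 1 and thresholds $T_v\ge0$. When $S$ is the active set, $v$ activates permanently if

$$R_v(S):=\sum_{k=1}^{\kappa}\alpha_k\frac{n_v^k(S)}{d_v^k}>T_v .$$

Terms with $d_v^k=0$ are omitted. The case $\kappa=1$ is the Watts model. For 2D cascades, $\alpha_1=1-\Delta$ and $\alpha_2=\Delta$.

### B. Robust rings

Fix $K\ge2$ and let $L>2K$. A *ring* is a set $C$ of $L$ vertices with a cyclic order in which any $K+1$ consecutive vertices form a simplex. This is the closed $K$-dimensional channel of [3]. A *window* consists of $K$ consecutive vertices. The *geometric neighbors* of $v\in C$ are the $2K$ vertices nearest to it in the cyclic order.

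For $v\in C$, let $C_v$ be $C$ without $v$ and its geometric neighbors. For $v\notin C$, put $C_v=C$. We call $C$ *robust* if:

- **(R1)** the cascade seeded at any window ends with exactly $C$ active;
- **(R2)** each $v\in C$ is activated by the set of its geometric neighbors, but not by $C_v$.

The last condition excludes ANC. A ring is *induced* if its only internal edges join geometric neighbors. For induced rings, (R1) implies (R2).

We count rings as vertex sets. If a robust ring $C'$ contains a window of a robust ring $C$, then monotonicity gives $C\subseteq C'$, so $C=C'$. Distinct robust rings therefore share no window, and each has at least $L/K$ vertices outside the other.

### C. Each order of interaction gains a factor of the channel length

Let $M_\kappa(N,L)$ be the largest number of robust rings of length $L$. The maximum is over all simplicial complexes with at most $N$ vertices, all weights $\alpha_1,\dots,\alpha_\kappa$, and all vertex-dependent thresholds. Below, $c$ is a sufficiently large constant depending only on $K$. We call $L$ *admissible* if it is a multiple of $4K+1$ and $L\le Ne^{-c\sqrt{\log N}}$.

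**Theorem 1.** *Let $K\ge2$, $1\le\kappa\le K$ and $2K<L\le N$. Then*

$$M_\kappa(N,L)\le c\,(N/L)^KL^{\kappa-1}.$$

*If $L$ is admissible, then*

$$M_\kappa(N,L)\ge e^{-c\sqrt{\log N}}\,(N/L)^KL^{\kappa-1}.$$

*The lower bound is attained by induced rings in a clique complex, with $\alpha_\kappa=1$ and a common threshold.*

For admissible $L=N^{1-o(1)}$, no dyadic cascade can robustly follow more than $N^{o(1)}$ rings, while a $\kappa$-dimensional cascade can follow $N^{\kappa-1-o(1)}$.

For $\kappa=K$ and admissible $L$, the proof also gives a long, induced counterpart of the Gowers–Janzer theorem. Some graph on at most $N$ vertices contains $e^{-c\sqrt{\log N}}N^K/L$ induced $K$-th powers of an $L$-cycle, and no $K$-clique in any one of them has a common neighbor outside it.

### D. Dyadic coupling limits the gain

The experiments in [3] use 2D cascades with a common threshold. Let $M(N,L;\Delta)$ be the largest number of robust rings in that setting, maximized over the threshold and over complexes with at most $N$ vertices. Put $\omega=\Delta/(1-\Delta)\in[0,\infty]$ and

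$$G=\min\{L,\max\{1,G_0\}\},\qquad G_0=\begin{cases}(\omega^2L)^{1/3},&K=2,\\ L\,(\omega/N)^{2/3},&K\ge3.\end{cases}$$

**Theorem 2.** *Let $K\ge2$, $2K<L\le N$ and $\Delta\in[0,1]$, where $\Delta$ may depend on $N$ and $L$. Then*

$$M(N,L;\Delta)\le c\,(N/L)^K\,G .$$

*If $L$ is admissible, then induced rings in a clique complex give*

$$M(N,L;\Delta)\ge e^{-c\sqrt{\log N}}\,(N/L)^K\,G .$$

For admissible $L=N^{\lambda+o(1)}$, the maximum number of robust rings is thus $N^{K(1-\lambda)+\mu+o(1)}$, with $\mu$ as follows.

| Coupling | $\mu$ |
|---|---|
| Edges only | $0$ |
| Fixed $0<\Delta<1$, common threshold, $K=2$ | $\lambda/3$ |
| Fixed $0<\Delta<1$, common threshold, $K\ge3$ | $\max\{0,\lambda-2/3\}$ |
| Triangles only | $\lambda$ |
| Best weights in dimension $\kappa\le K$ | $(\kappa-1)\lambda$ |

## III. Discussion

Theorem 1 shows that the benefit of higher-order interactions observed in [3] can be polynomially large, even in clique complexes, and identifies its best possible exponent. It also separates two notions of dimension from [3]. The channel dimension $K$ sets the baseline $(N/L)^K$, and the cascade dimension $\kappa$ sets the gain $L^{\kappa-1}$. For $L=N^{o(1)}$, the gain does not change the exponent.

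Theorem 2 shows that the gain is fragile. For $K\ge3$ and $L\le N^{2/3}$, a fixed weight such as $\Delta=0.9$ gives the same exponent as the Watts model. The factor $G$ reaches $L$ only when $\omega\ge L$ for $K=2$, or $\omega\ge N$ for $K\ge3$.

These are asymptotic statements about the best possible complexes for fixed $K$. They make no prediction for random or biological networks, and our rings are not placed in a common ambient space. We seed at windows because the cluster seeding of [3] offers only $N$ initial conditions. We have not determined the subpolynomial factor, or whether the bounds are sharp when $L$ is proportional to $N$.

## IV. Methods

Throughout, $q=N/L$ and $\beta=\min\{2,K-1\}$, so that

$$G_0^3=\omega^2Nq^{1-2\beta}.\tag{1}$$

Implied constants depend only on $K$.

### A. Upper bound in Theorem 1

Let $\mathcal F$ be a family of robust rings, each with a fixed orientation, and let $U$ be their union. By (R1) and (R2),

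$$R_v(C_v)\le T_v\quad\text{for every vertex }v\text{ and every }C\in\mathcal F.\tag{2}$$

We use this case of the Kruskal–Katona theorem [13]: if a family has at least $\binom{2K}{\kappa}$ sets of size $\kappa$, then for each $k\le\kappa$ at least $\binom{2K}{k}$ sets of size $k$ lie inside its members.

Each $v\in U$ is activated by some set of $2K$ vertices, so $T_v<\sum_k\alpha_k\binom{2K}{k}/d_v^k$. If $n_v^\kappa(C_v)\ge\binom{2K}{\kappa}$, then Kruskal–Katona gives $n_v^k(C_v)\ge\binom{2K}{k}$ for all $k\le\kappa$, which contradicts (2). Hence

$$n_v^\kappa(C_v)<\binom{2K}{\kappa}\quad\text{for all }v\in U,\ C\in\mathcal F.$$

A *run* is a set $\sigma$ of $\kappa$ consecutive ring vertices. Let $\ell(\sigma)$ count the $v\in U\setminus\sigma$ for which $\sigma\cup\{v\}$ is a simplex. For each $v$, at most $3K$ runs of $C$ fail to lie in $C_v$. Summing over the runs of $C$ therefore gives

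$$\sum_\sigma\ell(\sigma)\le c_1N,\qquad c_1=\binom{2K}{\kappa}+3K.$$

So at most $L/(4K)$ runs of $C$ have $\ell(\sigma)>4Kc_1q$. Call a window *light* if it contains no such run. A run lies in at most $K$ windows, so each ring has at least $3L/4$ light windows.

In a light window $(y_1,\dots,y_K)$, there are at most $N^\kappa$ choices for the first $\kappa$ vertices. Each later vertex has $O(q)$ choices given its predecessors. Distinct rings share no window, so $|\mathcal F|L=O(N^\kappa q^{K-\kappa})$. Equivalently, $|\mathcal F|=O(q^KL^{\kappa-1})$. ∎

### B. Upper bound in Theorem 2

Section IV A gives $|\mathcal F|=O(q^KL)$. It remains to prove $|\mathcal F|=O(q^K(1+G_0))$ for $\Delta<1$. With $\tau=T/(1-\Delta)$, the activation rule is

$$n_v^1/d_v^1+\omega\,n_v^2/d_v^2>\tau.\tag{3}$$

By (2), every vertex $v$ has at most $2K+\tau d_v^1$ neighbors on any $C\in\mathcal F$. Let $\deg_Y(y)$ be the number of neighbors of $y$ in a set $Y$. Double counting gives

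$$\frac1L\sum_{y\in C}\deg_Y(y)\le q\Big(2K+\tau\max_{v\in Y}d_v^1\Big).\tag{4}$$

Define

$$Y_1=\{v:\tau d_v^1<4K\},\qquad Y_2=\{v:d_v^1\le12q(2K+\tau N)\}.$$

Applying (4) to the whole vertex set shows that at most $L/12$ vertices of $C$ lie outside $Y_2$. Next apply (4) to $Y_1$ and $Y_2$, and use $\tau q\le1+\tau^2Nq$. By Markov's inequality, each of the bounds

$$\deg_{Y_1}(y)=O(q),\qquad \deg_{Y_2}(y)=O\big(q(1+\tau^2Nq)\big)\tag{5}$$

fails for at most $L/12$ vertices $y\in C$. Call a light window *good* if $y_2\in Y_2$ and $y_1$ satisfies (5). Every ring has at least $L/2$ good windows.

By (5) and lightness, $O(Nq^{K-1})$ good windows have $y_2\in Y_1$, and there are $O(Nq^{K-1}(1+\tau^2Nq))$ good windows in all. If $\tau=0$, then $Y_1$ contains every vertex and we are done.

Suppose that $\tau>0$ and $y_2\notin Y_1$. By (R2) and (3),

$$\tau<\frac{2K}{d^1_{y_2}}+\frac{2K^2\omega}{d^2_{y_2}}\le\frac\tau2+\frac{2K^2\omega}{d^2_{y_2}},$$

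so $d^2_{y_2}<4K^2\omega/\tau$. The first $\min\{3,K\}$ vertices of the window lie in a triangle at $y_2$, and each further vertex has $O(q)$ choices. The number of these windows is therefore also $O(Nq^{K-1}\omega/(\tau q^\beta))$.

For $a,b\ge0$ we have $\min\{1+a,b\}\le1+a^{1/3}b^{2/3}$. With (1), this gives

$$\min\Big\{1+\tau^2Nq,\ \frac{\omega}{\tau q^\beta}\Big\}\le1+G_0 .$$

Hence $|\mathcal F|L=O(Nq^{K-1}(1+G_0))$. ∎

### C. Construction of superimposed rings

Put $m=4K+1$, $L=mp$, $n=\lceil\sqrt{\log N}\rceil$ and $E=e^{c_2\sqrt{\log N}}$, where $c_2=c_2(K)$ is large. In particular, $E$ exceeds any constant depending on $K$ that we need. For $c\ge3c_2$, admissibility gives $q\ge E^3$. Set

$$B=\lceil L^{1/n}\rceil,\qquad A=\lfloor(q/E^3)^{1/n}\rfloor,\qquad P=\{0,\dots,B-1\}^n.$$

Then $L\le|P|\le2^nL$ and $A,B\le2e^{\sqrt{\log N}}$.

**Positions.** For $t\in\mathbb Z$, let $x_t\in P$ be the vector of base-$B$ digits of $t\bmod p$. The difference $\delta_t=x_{t+1}-x_t$ takes at most $n+1$ values, because it is determined by the number of carries except at the wrap-around. Write each integer $s$ as $s=m\,t(s)+i(s)$ with $|i(s)|\le2K$. We call $i(s)$ the *color* of $s$.

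**Parameters.** Let $\mathcal A\subseteq P^{\kappa-1}$ be nonempty. For $\kappa=1$ it consists of the empty tuple. Let $\mathcal B$ be a largest set of $K$-tuples of vectors from $\{0,\dots,A-1\}^n$ that all have the same Gram matrix. By pigeonholing,

$$|\mathcal B|\ge A^{nK}/(nA^2)^{K^2}\ge q^K/E^{3K+1}.\tag{6}$$

**Rings.** Given $(a_1,\dots,a_{\kappa-1})\in\mathcal A$ and $(b_0,\dots,b_{K-1})\in\mathcal B$, define vector-valued polynomials

$$h(z)=\sum_{k=1}^{\kappa-1}a_kz^k,\qquad F_t(z)=x_t+h(z),\qquad g(z)=\sum_{k=0}^{K-1}b_kz^k,$$

and labels

$$\Lambda_t=\big(\delta_t,\ \mathrm{Gram}(x_t,x_{t+1},a_1,\dots,a_{\kappa-1})\big).$$

Position $s$ carries $\Lambda_t$ whenever $mt\le s\le m(t+1)$. So position $mt$ carries the ordered pair $(\Lambda_{t-1},\Lambda_t)$, and positions of nonzero color carry one label. The ring with these parameters is the $L$-periodic sequence of tuples

$$\phi(s)=\big(i(s),\ u_s,\ w_s,\ \text{labels carried by }s\big),\qquad u_s=F_{t(s)}(i(s)),\quad w_s=g(i(s)).$$

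**The core.** The *core of order $\kappa$* is the graph whose vertices are the tuples that occur in these rings. Its edges are the pairs $\phi(s)\phi(s+j)$ with $1\le j\le K$, over all rings $\phi$. We write $u(v)$ and $w(v)$ for the two vectors of a vertex $v$. Vertices of the same color are never adjacent.

A *cell* is the set of core vertices with a given color and a given $u$. Each ring is injective modulo $L$ and meets each cell at most once, since $x_0,\dots,x_{p-1}$ are distinct.

The coordinates of $u$ and $w$ are $O(B)$ and $O(A)$, and there are $e^{O(\sqrt{\log N})}$ possible labels. So there are at most $EL$ cells, each with at most $EA^n\le q/E^2$ vertices. The core has at most $N/E$ vertices.

### D. Combinatorial analysis of the core

The first lemma is a polynomial form of the device in [11].

**Lemma 1.** *Let $F$ be an $\mathbb R^n$-valued polynomial of degree less than $k$. Suppose that $\|y\|=\|F(z_0)\|$ and that $y-F(z_0)$ is orthogonal to $F(z)$ for $k$ distinct values of $z$. Then $y=F(z_0)$.*

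*Proof.* By Lagrange interpolation, $F(z_0)$ is in the span of those $k$ values, so it is orthogonal to $y-F(z_0)$. Now apply Pythagoras' theorem. ∎

Write $\Gamma_t=\mathrm{Gram}(x_t,a_1,\dots,a_{\kappa-1})$. The labels are designed to give the following property.

> (∗) If $|s-r|\le K$, then the vertex $\phi(r)$ and the offset $s-r$ determine $\Gamma_{t(s)}$ and $F_{t(s)}(i(r))$, by a rule that does not depend on the ring.

Indeed, the color and the offset determine which of three cases holds.

- If $t(s)=t(r)$, the vector is $u_r$.
- If $t(s)=t(r)+1$, then $i(r)>0$. The vertex carries $\Lambda_{t(r)}$, and the vector is $u_r+\delta_{t(r)}$.
- If $t(s)=t(r)-1$, then $i(r)<0$. The vertex carries $\Lambda_{t(r)-1}$, and the vector is $u_r-\delta_{t(r)-1}$.

In each case, $\Gamma_{t(s)}$ is a specified submatrix of a Gram matrix carried by $\phi(r)$.

**Lemma 2.** *Let a core vertex $v$ be adjacent to $\phi(r)$. There is a unique position $s$ with $0<|s-r|\le K$ that has the color of $v$, and*

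$$\|u(v)\|=\|u_s\|,\qquad u(v)-u_s\perp F_{t(s)}(i(r)),$$

$$\|w(v)\|=\|w_s\|,\qquad w(v)-w_s\perp g(i(r)).$$

*Moreover, if $v=\phi(s')$, then $\Gamma_{t(s')}=\Gamma_{t(s)}$.*

*Proof.* The edge lies on some ring $\psi$, say $\psi(r')=\phi(r)$ and $\psi(r'+j)=v$ with $0<|j|\le K$. Take $s=r+j$. It is unique because $m>2K$.

By (∗), the two rings give the same matrix $\Gamma_{t(s)}$ and the same vector $F_{t(s)}(i(r))$ at offset $j$ from their common vertex. The numbers $\|u_s\|^2$ and $\langle u_s,F_{t(s)}(i(r))\rangle$ are functions of that matrix and the two colors. Evaluating them in both rings proves the first line. The second line follows in the same way from the common Gram matrix of $\mathcal B$. For the last assertion, apply (∗) at $v$ with offset 0 in both rings. ∎

**Lemma 3.** *Every ring is induced, and different parameters give different vertex sets.*

*Proof.* Suppose that $v=\phi(s')$ is adjacent to $\phi(r)$, and take $s$ from Lemma 2. Positions $s$ and $s'$ have the same color, so

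$$y:=u_{s'}-u_s=x_{t(s')}-x_{t(s)}.$$

Put $f=F_{t(s)}(i(r))$. Lemma 2 gives $y\perp f$. It also gives $\Gamma_{t(s')}=\Gamma_{t(s)}$, and hence

$$\|f+y\|=\|F_{t(s')}(i(r))\|=\|f\|.$$

Thus $y=0$, so $s'\equiv s\pmod L$ and the edge joins geometric neighbors.

Now suppose that $\phi$ and $\psi$ have the same vertex set. The vertices $\phi(0)$ and $\psi(0)$ lie in one cell, so they coincide. Since the ring is induced, comparing colors gives $\phi(j)=\psi(j)$ for $|j|\le K$. These values determine $h$ and $g$. ∎

**Lemma 4.** *Let $v$ be a core vertex and $\phi$ a ring. Let $S$ be the union of all $\kappa$-vertex cliques of $\phi$ whose vertices are all adjacent to $v$.*

*(a) If $S\ne\emptyset$, then $v$ lies in the cell of some $\phi(s)$, and $S$ consists of geometric neighbors of $\phi(s)$.*

*(b) If $|S|\ge K$, then $v=\phi(s)$.*

*Proof.* (a) Take one such clique $\phi(r_1),\dots,\phi(r_\kappa)$. By Lemma 3, its positions are pairwise within cyclic distance $K$. The positions $s_1,\dots,s_\kappa$ supplied by Lemma 2 have the same color and are pairwise within cyclic distance $3K<m$. Since $m$ divides $L$, they all equal one position $s$ modulo $L$.

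The $\kappa$ colors $i(r_l)$ are distinct. Lemmas 1 and 2, applied to $F_{t(s)}$, give $u(v)=u_s$. The ring meets each cell at most once, so $s$ is the same for every such clique.

(b) The vertices of $S$ have distinct colors. Lemmas 1 and 2, applied to $g$, give $w(v)=w_s$. It remains to compare labels. For each $\phi(s+j)\in S$, where $0<|j|\le K$, choose a ring $\psi_j$ containing the edge from $v$ to $\phi(s+j)$.

First suppose that $mt<s<m(t+1)$ for some $t$. At most $K-1$ positions within distance $K$ of $s$ lie outside $[mt,m(t+1)]$. So some $\phi(s+j)\in S$ has its position inside this interval. It shares a label with $\phi(s)$ in the ring $\phi$, and it shares a label with $v$ in the ring $\psi_j$. The colors specify which of its labels is shared, so $v$ and $\phi(s)$ have the same label.

Now suppose that $s=mt$. Then $u(v)=x_t$, so every ring through $v$ visits it at position $s$ modulo $L$. The entries in the two labels of $v$ are of three kinds.

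1. Entries involving only the vectors $x$ and $\delta$ depend on $t$ alone. They agree with those of $\phi(s)$.
2. The entries $\langle a_k,a_l\rangle$ are recorded at every vertex of a ring. They agree because $\psi_j$ and $\phi$ share a vertex.
3. For each $\xi\in\{x_{t-1},x_t,x_{t+1}\}$, the vertex $v$ records values $\pi_k$ for the entries $\langle\xi,a_k\rangle$. Since $\psi_j(s+j)=\phi(s+j)$, the polynomials $h$ of these two rings agree at $j$. Hence $\sum_k\pi_kj^k=\langle\xi,h(j)\rangle$, where $h$ belongs to $\phi$. This holds for $K$ values of $j$, and both sides have degree less than $K$. So their coefficients agree.

Therefore $v=\phi(s)$. ∎

**Lemma 5.** *The neighbors of a core vertex lie in at most $2K|\mathcal A|$ cells. If $\kappa=2$, each core vertex lies in at most $4K^2|\mathcal A|q^\beta$ triangles of the core.*

*Proof.* We have $u_s=F_{t(s)}(i(r))+h(i(s))-h(i(r))$. By (∗), the cell of $\phi(s)$ is determined by $\phi(r)$, the offset $s-r$, and $h$. This proves the first claim, and shows that core degrees are at most $2K|\mathcal A|q$.

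Let $\kappa=2$, and fix an edge and a ring containing it. By Lemma 4(a), the third vertex of a triangle on this edge lies in one of at most $2K$ cells. If $K=2$, Lemma 4(b) leaves at most one choice in each cell. So the edge lies in at most $2Kq^{\beta-1}$ triangles. ∎

### E. Lower bound in Theorem 1

We add auxiliary vertices so that one threshold works everywhere, and then take the clique complex. The rings remain induced. To prove that a ring $C$ is robust, it is enough to check that:

- **(i)** each vertex of $C$ is activated by its $K$ predecessors;
- **(ii)** $R_v(C)\le T$ for each $v\notin C$.

Partition the core into groups, each of a single color. Join each group completely to its own new clique of $D$ vertices, where $D$ is at least $K$ times the maximum core degree. Groups are independent sets, so no simplex contains both a new vertex and two core vertices. For each core vertex $v$ and $1\le k\le K$, it follows that

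$$\binom Dk\le d_v^k\le\Big(1+\frac1K\Big)\binom Dk .$$

Set

$$T=\Big(1-\frac1K\Big)\sum_k\alpha_k\binom Kk\Big/\binom Dk .$$

The $K$ predecessors supply $\binom Kk$ active $k$-simplices, and $(1+1/K)^{-1}>1-1/K$. So (i) holds. Also $\binom{K-1}k\le(1-1/K)\binom Kk$. So (ii) holds at a core vertex $v$ provided that

$$n_v^k(C)\le\binom{K-1}k\quad\text{whenever }\alpha_k>0.\tag{7}$$

**Pure coupling with $\kappa\ge2$.** Take $\alpha_\kappa=1$ and the core of order $\kappa$ with $\mathcal A=P^{\kappa-1}$. Use the $m$ color classes as groups, with $D=\lceil KN/E\rceil$. The complex has $O(N/E)\le N$ vertices.

Lemma 4(b) gives (7). A new vertex has exposure 0, because no two of its core neighbors are adjacent. By Lemma 3 and (6), there are at least $L^{\kappa-1}q^K/E^{3K+1}$ robust rings.

**A baseline for arbitrary weights.** Take the core of order 1, whatever the dimension of the cascade. By Lemma 5, its degrees are at most $2Kq/E^2$. Use the cells as groups, with $D=\lceil2K^2q/E^2\rceil$. Again there are $O(N/E)\le N$ vertices.

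By Lemma 4(b), a core vertex outside $C$ has at most $K-1$ neighbors in $C$, which gives (7). A new vertex has at most one neighbor in $C$, so its exposure is at most $\alpha_1/D\le T$. We obtain at least $q^K/E^{3K+1}$ robust rings for any weights.

The baseline covers $\kappa=1$ and completes the proof of Theorem 1. ∎

### F. Lower bound in Theorem 2

Theorem 1 covers $\Delta=1$, and the baseline covers $G<E^4$, which includes $\Delta=0$. So assume that $0<\Delta<1$ and $G\ge E^4$. Then $G\le\min\{L,G_0\}$. Put $\theta=\binom K2$ and

$$\eta=\Big\lfloor\frac G{E^4}\Big\rfloor,\qquad Q=\Big\lfloor\frac{Gq^\beta}{E^3}\Big\rfloor,\qquad \gamma=\big\lceil\sqrt{GL}\,\big\rceil,\qquad D=\Big\lfloor\frac{q\gamma}{8E}\Big\rfloor .$$

Each rounded quantity is at least 1, so rounding changes it by a factor of at most 2. Take the core of order 2 with any $\mathcal A\subseteq P$ of size $\eta$, and extend it in three steps.

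1. Split the cells of each color into as few groups as possible, with at most $\gamma$ cells per group. Since $\gamma\le L$, there are at most $m+EL/\gamma\le2EL/\gamma$ groups.
2. Join each group completely to its own new graph with $D$ vertices and exactly $Q$ edges. Such a graph exists because $\binom D2\ge q^2\gamma^2/(1024E^2)\ge Q$.
3. Add an independent set $Z$ of $\lfloor N/2\rfloor$ vertices, and join it completely to the vertices added in step 2.

The total number of vertices is at most $N/E+N/4+N/2\le N$. In the clique complex, Lemma 5 gives, for every core vertex $v$,

$$d_v^1\ge D,\qquad Q\le d_v^2\le Q+4K^2\eta q^\beta\le\Big(1+\frac1{2\theta}\Big)Q .$$

By (1) and $G\le G_0$, we have $\omega/(Gq^\beta)\ge\sqrt{GL}/N$. Therefore

$$\frac{2K\eta}D\le\frac{32K\gamma}{E^3N}\le\frac{3\gamma}N\le\frac{E^3\sqrt{GL}}{2N}\le\frac\omega{2Q}.\tag{8}$$

Choose $T=(1-\Delta)\tau$ with $\tau=\omega(\theta-\tfrac12)/Q$. We check (i) and (ii) using rule (3).

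The $K$ predecessors of a ring vertex supply $\theta$ active triangles. Since $\theta>(\theta-\tfrac12)(1+\tfrac1{2\theta})$, condition (i) holds. For (ii), there are three kinds of vertex outside a ring $C$.

- A core vertex has at most $2K\eta$ neighbors in $C$, by Lemma 5. It has at most $\binom{K-1}2\le\theta-1$ active triangles, by Lemma 4(b). By (8), the left side of (3) is at most $\omega/(2Q)+\omega(\theta-1)/Q=\tau$.
- A vertex from step 2 has at most $\gamma$ neighbors in $C$. They have one color, so they create no active triangle. Its degree is at least $|Z|\ge N/3$. The left side of (3) is thus at most $3\gamma/N\le\omega/(2Q)\le\tau$.
- A vertex of $Z$ has no neighbor in $C$.

All $\eta|\mathcal B|\ge Gq^K/(2E^{3K+5})$ rings are therefore robust. Taking $c\ge(3K+6)c_2$ completes the proof. ∎
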